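# Efficient causal mediation when mediators, treatments, and confounders change between visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of longitudinal interventional effects presume that the data record the order in which treatment, confounders, and mediator change. When these variables change between study visits, that order is lost. We determine how many visits make up for the loss. We work in a non-parametric model for finite-state processes in continuous time, with feedback and without a Markov assumption. Consider $n$ subjects with $K$ visits each. Whenever the order of confounder and mediator transitions matters, the direct and indirect effects can be estimated as precisely as under continuous monitoring if and only if $K/(\log n)^2\to\infty$. This holds with no bound on the number of transitions. If the confounder and the mediator each change at most $d$ times, the minimax mean squared error is of order $n^{-1}\{1+(\log n)^2/K\}^d$ for every $K\ge 5d+1$. The lower bounds cover all prospective designs, including those that adapt to all data collected so far. They are attained by a one-step estimator and a random schedule drawn at enrollment. A schedule shared by all subjects needs a number of visits polynomial in $n$.

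## 1 Introduction

Longitudinal mediation analysis asks how much of a treatment's effect operates through a mediator that evolves over time. Confounders of the mediator-outcome relation then respond to treatment and to the mediator itself. VanderWeele and Tchetgen Tchetgen (2017) showed that *interventional* direct and indirect effects remain identified under such feedback. Díaz, Williams and Rudolph (2022) allowed confounders both before and after the mediator in each period, and constructed efficient estimators. Later work covers modified treatment policies (Gilbert et al., 2024) and path-specific effects (Ou et al., 2026).

These methods take the time order of the variables as given. That is reasonable for a treatment assigned at a clinic visit, but mediators and confounders usually change between visits. In the application of Díaz et al. (2022), for example, withdrawal and craving are measured in the same week, and withdrawal is placed first. If both have changed since the last visit, the data do not say whether withdrawal preceded the change in craving or followed it. The dependence of mediation analyses on the measurement schedule has long been a concern (Gollob and Reichardt, 1987; Aalen et al., 2016).

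Several remedies exist. Linear models (Deboeck and Preacher, 2016) and Markov models (Kalbfleisch and Lawless, 1985) fill in the missing path by assumption. Røysland (2011) and Rytgaard et al. (2022) develop causal inference in continuous time, but need every transition to be observed. Zhang et al. (2011) give conditions on the processes under which g-estimation survives discrete observation. Adams et al. (2020) and Sun and Crawford (2023) quantify the bias of discrete-time methods. Sun and Crawford leave open both the non-linear, non-Markov case and the design that best trades subjects against repeated measurements.

In this paper we solve this design problem for interventional effects in finite-state processes. With $n$ subjects and $K$ visits each, and under a condition saying that order matters, we prove the following.

(i) The $\sqrt n$ rate is attainable if and only if $K$ is at least of order $(\log n)^2$. The efficiency bound for continuous monitoring is attainable if and only if $K/(\log n)^2\to\infty$.

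(ii) If the confounder and the mediator each change at most $d$ times, then for all $K\geq 5d+1$ the minimax mean squared error over designs and estimators is of order
$$\frac1n\Big\{1+\frac{(\log n)^2}{K}\Big\}^{d}.\tag{1}$$

(iii) Adapting the visits to the accumulating data improves neither result.

(iv) A deterministic protocol shared by all subjects does not identify the effects, and needs polynomially many visits to reach the $\sqrt n$ rate.

We borrow several tools. Cai and Yuan (2011) contrast common and random schedules for estimating a mean function. Evaluating a derivative at a random inspection time is standard for current status data (see Jewell et al., 2006). Sampling a random level of resolution comes from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Our lower bound uses the Hilbert kernel, which also underlies the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). The complete-data calculations follow Díaz et al. (2022) and Rytgaard et al. (2022). The new steps are an observable surrogate for any piecewise smooth function of the hidden path, and an information bound valid for every prospective design.

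Section 2 defines the effects and the designs. Section 3 develops the efficiency theory, including the lower bounds. Section 4 presents the design and the estimator, and Section 5 gives an example. Proofs are in the supplementary materials.

## 2 Notation and definition of interventional effects in continuous time

Follow-up is the interval $[0,1]$. The state at time $t$ is $X(t)=(L(t),A(t),M(t))\in\mathcal X$, consisting of confounders, treatment, and mediator. Each component takes finitely many values, and at least two. The path $\bar X=(\bar L,\bar A,\bar M)$ is a right-continuous step function in which one component moves at a time. Treatment switches at most once. Each of $L$ and $M$ moves at most $d$ times, where $d\in\{1,2,\dots,\infty\}$. A binary outcome $Y$ is measured at time 1.

The *complete data* are $n$ independent copies of $O=(\bar X,Y)\sim P$. We write $Pf=\int f\,dP$, write $P_n$ for the average over subjects, and let $\mu(\bar X)=E(Y\mid\bar X)$.

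We let $k$ denote the number of transitions of a path. A *sheet* is the set of paths that pass through a given sequence of states. It is parametrized by the transition times $t_1<\dots<t_k$. The measure $\nu$ is Lebesgue measure on each sheet (unit mass if $k=0$), times counting measure in $y$ when $y$ is present. We use the same symbol for paths of single components. A *history* $h$ is a path up to some time $t$, together with $t$.

A *move* $\xi$ names a component $V\in\{L,A,M\}$ and a new value for it, and we write $\xi\in V$. Let $N_\xi(t)$ count its occurrences. Its intensity $\alpha_\xi(t)$ may depend on the entire past, and is zero when the move is not permitted. The initial values are ordered as $L(0),A(0),M(0)$. The partial likelihood of $V$ at a history $h$ ending at $t$ is
$$p^V(h)=P\{V(0)\mid\text{earlier initial values}\}\prod_{\xi\in V}\Big[e^{-\int_0^t\alpha_\xi(u)du}\prod_{u\le t:\,\Delta N_\xi(u)=1}\alpha_\xi(u)\Big].\tag{2}$$
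We omit $h$ when it is the whole path. The density of $O$ is $p=p^Xp^Y$, where $p^X=p^Lp^Ap^M$ and $p^Y=\mu^y(1-\mu)^{1-y}$.

Smoothness is measured sheet by sheet. Let $\|f\|_{s,b}$ be the infimum of the numbers $c$ with the following property. On each sheet and for each $y$, the function $f$ extends to $[0,1]^k$ so that all derivatives $\partial^\gamma f$, $\gamma\in\{0,\dots,s\}^k$, are continuous and bounded by $c\,b^{k+1}$. For a function of a history, $t$ counts as one more argument. Nothing links different sheets, so $f$ may jump when two transitions exchange order.

**A1 (No unmeasured confounding).** The initial values and $Y$ are generated from their conditional distributions using uniform errors. Each move $\xi$ has a unit-rate Poisson process on $(0,1]\times(0,\infty)$, and occurs at those of its points $(t,u)$ with $u\le\alpha_\xi(t)$. These errors and processes are independent. An intervention replaces the path of a component and leaves the other equations unchanged.

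**A2 (Positivity).** Initial states have probability at least $1/B$, permitted moves have intensities in $[1/B,B]$, and $1/B\le\mu\le1-1/B$.

**A3 (Smoothness).** For a fixed integer $s\ge2$, each of $\alpha_\xi$, $\mu$, $p^V(h)$ and $1/p^V(h)$ has $\|\cdot\|_{s,B}\le1$.

The model $\mathcal P$ consists of all laws satisfying A2 and A3. A law is *interior* if it satisfies them with some $B_0<B$. For large $B$, the model contains any given Markov or semi-Markov process with smooth positive intensities, because (2) is then a product of $k+1$ smooth factors in neighboring times. The model also allows dependence on the whole past, and its tangent space at an interior law is unrestricted (Section S4). Constants $c$ and $C$ may change from line to line and do not depend on $n$ or $K$.

Let $\bar M(a)$ be the mediator path when treatment is held at $a$. Let $Y(a,\bar m)$ be the outcome when, in addition, the mediator path is set to $\bar m$. Let $\bar G(a)$ be an independent draw from the law of $\bar M(a)$, and put $\theta(a_1,a_2)=E\{Y(a_1,\bar G(a_2))\}$. For treatments $a'\ne a^\star$, the effects are
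$$\underbrace{\theta(a',a')-\theta(a',a^\star)}_{\text{indirect effect}}\qquad\text{and}\qquad\underbrace{\theta(a',a^\star)-\theta(a^\star,a^\star)}_{\text{direct effect}}.$$
Throughout, $\psi$ denotes either effect or $\theta(a',a^\star)$. The mediational g-formula carries over to complete data in continuous time.

**Proposition 1 (Identification from complete data).** *Under A1 and A2,*
$$\theta(a_1,a_2)=\int\varphi_{a_1}(\bar m)\lambda_{a_2}(\bar m)\,d\nu(\bar m),\tag{3}$$
*where $\varphi_a(\bar m)=\int(\mu p^L)(\bar l,a,\bar m)\,d\nu(\bar l)$ and $\lambda_a(\bar m)=\int(p^Lp^M)(\bar l,a,\bar m)\,d\nu(\bar l)$.*

The complete data are not observed. A visit at time $t$ reveals $X(t)$. In a *$K$-visit design*, each subject is seen at time 0, at most $K$ times in $(0,1)$, and at time 1, when $Y$ is also recorded. Visits are chosen one at a time by a measurable rule, which may use a random seed and all data gathered so far on all subjects. The only restriction is that each subject's visits occur in time order. For $\mathcal Q\subseteq\mathcal P$, define
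$$\mathcal R(n,K;\mathcal Q)=\inf_{K\text{-visit designs}}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal Q}E_P\{\hat\psi-\psi(P)\}^2 .$$

## 3 Efficiency theory

We first find the bound under continuous monitoring. For $\theta(a_1,a_2)$, define
$$W=\frac{1\{\bar A\equiv a_1\}\lambda_{a_2}(\bar M)}{p^Ap^M},\qquad W^\star=\frac{1\{\bar A\equiv a_2\}\varphi_{a_1}(\bar M)}{p^A},$$
so that $\theta=E(WY)=E(W^\star)$. Let $h_t$ be the history just before $t$, and let $h_t\xi$ be that history followed by $\xi$ at $t$. For a function $F$ of $O$, put $\Pi_YF=F-E(F\mid\bar X)$. For $V\in\{L,A,M\}$, put
$$\begin{aligned}\Pi_VF={}&E\{F\mid V(0),\text{earlier initial values}\}-E\{F\mid\text{earlier initial values}\}\\&+\sum_{\xi\in V}\int_0^1\{E(F\mid h_t\xi)-E(F\mid h_t)\}\{dN_\xi(t)-\alpha_\xi(t)dt\}.\end{aligned}\tag{4}$$
Finally, let
$$D_P=(\Pi_L+\Pi_Y)(WY)+(\Pi_L+\Pi_M)W^\star .\tag{5}$$
For the direct and indirect effects, $W$ and $D_P$ denote the corresponding differences. Write $\|f\|_w^2=\int w^kf^2d\nu$.

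**Lemma 1 (von Mises approximation).** *There are constants $w,b\ge1$ and $C$ such that, for all $P,Q\in\mathcal P$:*

*(i) $\|D_Q\|_{2,b}<1$ and $\|w^kq\|_{2,b}<1$;*

*(ii) $|\psi(Q)-\psi(P)+PD_Q|\le C\|q-p\|_w^2$.*

Hence $D_P$ is the efficient influence function at an interior law, and $\sigma^2(P)=PD_P^2$ is the efficiency bound under continuous monitoring.

The difficulty with visits is that $W$ is discontinuous. It contains the inverse intensity of each mediator transition, which depends on whether the confounder moved just before or just after. The next condition makes this precise.

**A4 (Order matters, with degree $r$).** Here $1\le r\le d$ is finite. There are a treatment $a$, times $0<v_1<\dots<v_r<1$, and state sequences $l_0,\dots,l_r$ and $m_0,\dots,m_r$ with the following property. Consider paths with $\bar A\equiv a$ whose only transitions are from $l_{j-1}$ to $l_j$ at time $u_j$ and from $m_{j-1}$ to $m_j$ at time $t_j$. For $\kappa\in\{-1,1\}^r$, let $W_\kappa$ be the limit of $W$ as $u_j,t_j\to v_j$ with $\operatorname{sign}(t_j-u_j)=\kappa_j$. Then
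$$\sum_\kappa\kappa_1\cdots\kappa_rW_\kappa\ne0 .$$

For $r=1$, this says that exchanging two nearly simultaneous transitions changes a subject's weight. Section 5 gives a simple law that satisfies A4 for every $r\le d$.

A *deterministic protocol* chooses each visit time as a function of that subject's earlier observations. A fixed schedule is a special case.

**Proposition 2 (Shared protocols).** *Let $P_0$ be interior and satisfy A4 with $r=1$. There is $c>0$ such that, for every deterministic protocol with $K\ge1$ visits, some $P_1\in\mathcal P$ gives the observations the same law as $P_0$ and has $|\psi(P_1)-\psi(P_0)|\ge cK^{-(2s+1)}$.*

A shared protocol therefore needs $K\gtrsim n^{1/(4s+2)}$ for the $\sqrt n$ rate. The next theorem limits what any design can do. Let $\mathcal P_n=\{P\in\mathcal P:\int|p-p_0|\,d\nu\le n^{-1/4}\}$.

**Theorem 1 (Efficiency bound with $K$ visits).** *Let $P_0$ be interior and satisfy A4 with degree $r$. Then $\sigma^2(P_0)>0$, and there is $c>0$ such that, for every sequence $K_n\ge1$,*
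$$\liminf_{n\to\infty}\frac{n\,\mathcal R(n,K_n;\mathcal P_n)}{\sigma^2(P_0)+c\{(\log n)^2/K_n\}^r}\ge1 .$$

For $r=1$, the proof perturbs the outcome regression in proportion to $1/(t-u)$, where $u$ and $t$ are the times of a confounder and a mediator transition. The perturbation spans about $\log n$ time scales, and each contributes equally to $\psi$. Each interval between visits, whatever its length, supplies only a bounded amount of information about it. The ratio of squared signal to information is thus $(\log n)^2/K$. The theorem holds for every $s$, so no finite amount of smoothness removes this term.

## 4 Efficient estimation using randomized multiscale visits

Let $J=\lceil\log_2n\rceil$ and $\rho=\lfloor(K-1)/5\rfloor$. A dyadic interval has the form $I=(i2^{-j},(i+1)2^{-j}]\subseteq(0,1]$, and $I^-$ and $I^+$ are its left and right halves. Put $\pi(I)=|I|/J$ for $0\le j<J$. This is a probability distribution.

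**Algorithm 1 (Visit schedule).** Independently for each subject, at enrollment:

1. Draw $\rho$ independent intervals from $\pi$. Schedule visits at the endpoints and the midpoint of each.
2. Schedule $2\rho+1$ further visits at independent uniform times.

This uses at most $5\rho+1\le K$ visits. For a function $f(O)$, we now build an observable surrogate $\mathcal Sf$ in three steps.

The first step expands $f$ in increments of the path. For $z\in\mathcal X^r$ and $t_1<\dots<t_r$, consider the path that starts at $X(0)$ and is set to $z_i$ at time $t_i$. Let $f_z(t)$ be the value of $f$ at this path and $Y$, or zero if the path lies outside the sample space. Section S5 shows that
$$f(O)=\sum_{r\ge0}\sum_{z\in\mathcal X^r}\int_{(0,1]^r}f_z(t)\,1\{t_1<\dots<t_r\}\prod_{i=1}^rd1\{X(t_i)=z_i\}.\tag{6}$$
This is a Peano series in the sense of Gill and Johansen (1990). If the integrand were the indicator of a box whose endpoints are visit times, the integral would be a product of observed increments. We therefore replace both factors of the integrand by random combinations of such boxes.

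The second step replaces $f_z$. A smooth function $\phi$ on $[0,1]^r$ has the representation (Gill et al., 1995)
$$\phi(t)=\int_{[0,1]^r}\sum_{S\subseteq\{1,\dots,r\}}\partial_S\phi(u_S,0)\prod_{i\in S}1\{u_i<t_i\}\,du,\tag{7}$$
where $\partial_S$ differentiates once in each coordinate of $S$, and the other coordinates are set to zero. Let $\hat\phi(t)$ be the average of this integrand over all ordered $r$-tuples $u$ of distinct uniform visits. We apply this to $f_z$, which inherits an extension to the cube from a fixed extension of $f$.

The third step replaces the order indicator. For $t<t'$, let $I(t,t')$ be the smallest dyadic interval containing both. Let $r'=\lfloor r/2\rfloor$. For $j\le r'$, let $I_j(t)$ be the shorter of $I(t_{2j-1},t_{2j})$ and $I(t_{2j},t_{2j+1})$, or the former if $2j=r$. Let $n_I$ be the number of times that $I$ was drawn, and let $(\rho)_i=\rho(\rho-1)\cdots(\rho-i+1)$. Define
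$$\hat\omega_r(t)=\frac{1\{t_1<\dots<t_r\}}{(\rho)_{r'}}\prod_{j=1}^{r'}\frac{n_{I_j(t)}}{\pi(I_j(t))},\tag{8}$$
with $\hat\omega_r(t)=0$ if some $|I_j(t)|\le2^{-J}$. One drawn interval separates an even-numbered time from both of its neighbors. Only $\lfloor r/2\rfloor$ intervals are thus needed to order $r$ times, which is what yields the exponent $d$ in (1).

The surrogate is
$$\mathcal Sf=\sum_{r=0}^{2\rho+1}\sum_{z\in\mathcal X^r}\int_{(0,1]^r}\hat f_z(t)\,\hat\omega_r(t)\prod_{i=1}^rd1\{X(t_i)=z_i\}.$$

In Lemma 2 and Theorem 2 we take $n\ge2$, write $\delta=(\log n)^2/K$, and distinguish two cases:

- If $d<\infty$, we assume $K\ge5d+1$ and put $\Phi(\delta)=(1+\delta)^d$.
- If $d=\infty$, we assume $K\ge\max(6,\log n)$ and put $\Phi(\delta)=e^{C\delta}$.

**Lemma 2 (Surrogate averages).** *Under Algorithm 1, $\mathcal Sf$ is a function of the schedule and the observations. For each $b\ge1$ there is a random variable $Z_n'$ such that $|P_n(\mathcal Sf-f)|\le Z_n'$ for every $f$ whose extensions satisfy $|\partial^\gamma f|\le b^{k+1}$ for $\gamma\in\{0,1,2\}^k$. Moreover,*
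$$\sup_{P\in\mathcal P}nE_P(Z_n')^2\le C\{\Phi(\delta)-1+1/n\}.$$

When $\delta\to0$, all these complete-data averages are therefore recovered simultaneously with error $o_P(n^{-1/2})$. This lets us run a complete-data procedure on the visits.

**Algorithm 2 (One-step estimator).** Fix a sequence $Q_1,Q_2,\dots$ that is dense in $\mathcal P$ for $\|\cdot\|_w$. Fix extensions of $D_{Q_j}$ and $w^kq_j$ as in Lemma 1(i).

1. Let $\hat Q$ be the first $Q_j$ at which $\|q_j\|_w^2-2P_n\mathcal S(w^kq_j)$ is within $1/n$ of its infimum over $j$.
2. Return $\hat\psi=\psi(\hat Q)+P_n\mathcal SD_{\hat Q}$ and $\hat\sigma^2=\sigma^2(\hat Q)$.

**Theorem 2 (Risk and weak convergence of $\hat\psi$).** *Under Algorithms 1 and 2,*
$$\sup_{P\in\mathcal P}E_P\{\hat\psi-\psi(P)\}^2\le C\,\Phi(\delta)/n .$$
*If $K_n/(\log n)^2\to\infty$, then*
$$\sup_{P\in\mathcal P}nE_P\{\hat\psi-\psi(P)-P_nD_P\}^2\to0 .$$
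*In that case $\sqrt n\{\hat\psi-\psi(P)\}\rightsquigarrow N(0,\sigma^2(P))$, and $\hat\sigma^2$ is consistent.*

No nuisance convergence rate is assumed, since Step 1 achieves the required rate from the visits alone. When $K_n/(\log n)^2\to\infty$ and $\sigma^2(P)>0$, the usual Wald interval based on $\hat\sigma/\sqrt n$ is asymptotically valid. Theorems 1 and 2 together give our main result.

**Theorem 3 (Number of visits).**

*(i) Let $d\le\infty$, and let $P_0$ be interior and satisfy A4 for some $r$. Then $n\mathcal R(n,K_n;\mathcal P_n)$ is bounded if and only if $\liminf K_n/(\log n)^2>0$. It converges to $\sigma^2(P_0)$ if and only if $K_n/(\log n)^2\to\infty$.*

*(ii) Let $d<\infty$ and let $B$ be large enough. For all large $n$ and all $K\ge5d+1$,*
$$\frac cn\Big\{1+\frac{(\log n)^2}K\Big\}^d\le\mathcal R(n,K;\mathcal P)\le\frac Cn\Big\{1+\frac{(\log n)^2}K\Big\}^d .$$

## 5 Illustrative example

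Think of $L=1$ as withdrawal and of $M$ as craving. Let every permitted move have intensity 1, except that mediator moves have intensity 2 while $L=1$. Let $L(0)$ and $A(0)$ be independent and uniform. Let $M(0)$ have a positive distribution that depends only on $A(0)$, and that gives the value $m_0$ different probabilities under $a'$ and $a^\star$. Let $Y$ be an independent fair coin. On each sheet, (2) is the exponential of an affine function with bounded slopes. This law $P_0$ is therefore interior for large $B$.

To check A4 for any finite $r\le d$, take $a=a'$, let $l_j$ alternate between 0 and 1, and start the mediator at $m_0$. The exponential factors in $p^Ap^M$ and the densities $\lambda_a$ have limits that do not depend on $\kappa$. The $j$th mediator transition contributes the factor $1$ to $W$ in one order and $1/2$ in the other. The alternating sum in A4 is thus $\pm2^{-r}$ times a positive constant times one of the following:

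- $\lambda_{a^\star}(\bar m)$, for $\theta(a',a^\star)$ and for the direct effect;
- $\lambda_{a'}(\bar m)-\lambda_{a^\star}(\bar m)$, for the indirect effect.

Both are non-zero, because $\lambda_a(\bar m)$ equals $P\{M(0)=m_0\mid A(0)=a\}$ times a positive factor free of $a$.

Both effects vanish at $P_0$. By Proposition 2, no shared schedule distinguishes $P_0$ from every law with a non-zero indirect effect, however many subjects are enrolled. If $d=1$, so that withdrawal and craving each change at most once, Algorithm 1 with six intermediate visits gives error of order $(\log n)/\sqrt n$. By Theorem 1, no design with a bounded number of visits has a better rate.

## 6 Discussion

Continuous monitoring is not needed for efficient mediation analysis in continuous time. Slightly more than $(\log n)^2$ visits per subject suffice if their spacing is randomized over many scales, and no prospective design can do with fewer. The cost comes from having to learn whether the confounder or the mediator moved first. Lemma 2 does not involve $\psi$, so it also applies to other features of non-Markov multi-state processes, such as the probability that one event precedes another.

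Some limitations remain. We assume finitely many states, error-free measurement, and that scheduled visits are kept, with no death or dropout. The results are asymptotic, and we have not tried to make the constants small or Step 1 of Algorithm 2 fast. The lower bound concerns visits that reveal the current state, and does not apply if subjects can report exact transition times. We do not determine the best constant in Theorem 1. When $d=\infty$ and $K=o\{(\log n)^2\}$, we show that the $\sqrt n$ rate fails but do not find the exact rate.

# Supplementary materials

## S1 Auxiliary results

We use three published results.

**Point processes (Jacod, 1975; Brémaud, 1981).** A point process with finitely many types of event and bounded intensities has as its density the product of the factors (2). For $V\in\{L,A,M\}$, let $\mathcal T_V$ consist of the square-integrable sums of two terms. The first is a function of $V(0)$ and the earlier initial values, with mean zero given the latter. The second is a predictable integral against $dN_\xi-\alpha_\xi dt$, $\xi\in V$. Let $\mathcal T_Y$ consist of the square-integrable functions with mean zero given $\bar X$. Then the mean-zero subspace of $L_2(P)$ is the orthogonal sum of these four spaces, and $\Pi_V$ is the projection onto $\mathcal T_V$.

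**U-statistics (Hoeffding, 1948).** A U-statistic of order $r$ based on $N$ independent identically distributed variables, with kernel in $[0,1]$, has variance at most $r/N$.

**van Trees inequality (Gill and Levit, 1995).** Suppose a likelihood and a parameter $\psi(\eta)$ are continuously differentiable on $|\eta|\le\bar\eta$, with $\psi'(\eta)\ge c_1>0$ and Fisher information at most $\mathcal I$. Then every estimator has maximal mean squared error at least $c_1^2/(\mathcal I+10/\bar\eta^2)$. This uses the squared-cosine prior, whose information is less than $10/\bar\eta^2$.

We also record some consequences of A2. All partial likelihoods lie between $C^{-k-1}$ and $C^{k+1}$. The sheets with $k$ transitions have total $\nu$-mass at most $C^{k+1}/k!$, so $w^k$ is integrable for every $w$. If $T_1<\dots<T_k$ are the transition times and $G\ge0$, then
$$E\Big\{2^k\sum_{i_1<\dots<i_r}G(T_{i_1},\dots,T_{i_r})\Big\}\le\sum_{k\ge r}\frac{C^{k+1}}{(k-r)!}\int_{t_1<\dots<t_r}G\le C^{r+1}\int_{t_1<\dots<t_r}G.\tag{S1}$$

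## S2 Identification (Proposition 1)

Hold treatment at $a$ and the mediator path at $\bar m$. By A1, the confounder process has its usual intensities, evaluated along the imposed paths. Its density is therefore $p^L(\bar l,a,\bar m)$, and $E\{Y(a,\bar m)\}=\varphi_a(\bar m)$. If only treatment is held fixed, $(\bar L,\bar M)$ has density $p^Lp^M$, so $\bar M(a)$ has density $\lambda_a$. Independence of $\bar G$ gives (3). ∎

## S3 First-order approximation (Lemma 1)

**Part (i).** Call a function *regular* if $\|f\|_{s,b}\le1$ for a $b$ that does not depend on the law in $\mathcal P$. Three operations preserve regularity.

(a) *Products.* Leibniz's rule costs a factor $2^{sk}$.

(b) *Substitution and short sums.* We may evaluate a regular function at a subset of the transition times. We may set the end of a history equal to its last transition time, at the cost of a factor $2^s$. We may add $C^{k+1}$ such terms.

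(c) *Integration over further times.* Suppose $j_i$ ordered times are inserted in the $i$th of the $k+1$ gaps left by $t_1,\dots,t_k$, and are integrated out. Oriented iterated integrals extend the result to $[0,1]^k$. A derivative in $t_i$ either falls on an argument equal to $t_i$, or sets an integration variable of an adjacent gap equal to $t_i$. So $\partial^\gamma$ produces at most $(s+2)^{sk}$ terms. In each term, no argument is differentiated more than $s$ times, and each gap loses at most $2s$ integration variables. Summing over the $j_i$ and the inserted states gives the bound
$$C^{k+1}\Big\{\sum_{j\ge0}\frac{C^j}{\max(j-2s,0)!}\Big\}^{k+1},$$
which is exponential in $k$.

By A3 and these rules, $q$, $\varphi_a$, $\lambda_a$, $W$ and $W^\star$ are regular. If $F$ is regular, so is $E_Q(F\mid h)$, since it equals $1/q^X(h)$ times the integral of $Fq$ over the continuations of $h$. Rule (b) handles the $dN_\xi$ part of (4), and rule (c) handles the $dt$ part. Hence $D_Q$ is regular. So is $w^kq$, for the $w$ chosen below. Enlarging $b$ makes the inequalities strict.

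**Part (ii).** Let $\Delta^V=p^V/q^V-1$, and let $\tilde\alpha_\xi$ be the intensities under $Q$. For $V\in\{L,A,M\}$, the ratio $R(t)$ of partial likelihoods up to time $t$ satisfies
$$dR(t)=R(t-)\sum_{\xi\in V}\{\alpha_\xi(t)/\tilde\alpha_\xi(t)-1\}\{dN_\xi(t)-\tilde\alpha_\xi(t)dt\},$$
where the sum is over permitted moves. Thus $\Delta^V\in\mathcal T_V$ under $Q$. The same is clear for $V=Y$.

Write (3) as the integral over $(y,\bar l,\bar l^\star,\bar m)$ of $y$ times four factors: $p^Y$ and $p^L$ at $(\bar l,a_1,\bar m)$, and $p^L$ and $p^M$ at $(\bar l^\star,a_2,\bar m)$. Substitute $p^V=q^V(1+\Delta^V)$. The terms of $\theta(P)-\theta(Q)$ that are linear in the $\Delta^V$ sum to
$$Q\{WY(\Delta^Y+\Delta^L)\}+Q\{W^\star(\Delta^L+\Delta^M)\}=\sum_VQ(D_Q\Delta^V),$$
by (5) and orthogonality. These are also the linear terms of $PD_Q=Q[D_Q\{\prod_V(1+\Delta^V)-1\}]$.

Every remaining term contains two differences $p^V-q^V$, multiplied by factors bounded exponentially in the numbers of transitions. Bound the product of the two differences by the sum of their squares, and integrate out any unused confounder path. For some $w_1$, this gives
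$$|\psi(Q)-\psi(P)+PD_Q|\le C\sum_V\|p^V-q^V\|_{w_1}^2 .$$

It remains to show that $\|p^V-q^V\|_{w_1}\le C\|p-q\|_w$ for some $w$. For $V=Y$, use $|p^Y-q^Y|\le C^{k+1}\sum_y|p-q|$. For the other components, (2) shows that $|p^V-q^V|$ is at most $C^{k+1}$ times
$$\int|p-q|\,d\nu+\sum_\xi\int_0^1|\alpha_\xi-\tilde\alpha_\xi|(t)\{dN_\xi(t)+dt\}.$$
Square this and integrate out the transitions after $t$. The problem reduces to bounding $\|\alpha_\xi-\tilde\alpha_\xi\|_{w_2}$ for some $w_2$, where the norm also integrates over $t$.

Now $\alpha_\xi=p^X(h\xi)/p^X(h)$, and the denominator is at least $C^{-k-1}$. Numerator and denominator are integrals of $p$ over continuations. By Cauchy–Schwarz and Fubini, for any $w_3\ge1$ the squared $w_3$-norms of their differences are at most $C\int(k+1)w_3^k(p-q)^2d\nu$. The factor $k+1$ appears because a path continues a history of the form $h\xi$ once for each of its transitions. Taking $w$ large finishes the proof. ∎

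We will also need the following continuity property.

**Lemma S1.** *Let $\Lambda(x)$ be the supremum of $\|D_Q-D_P\|_{1,2b}+\|w^k(q-p)\|_{1,2b}$ over $P,Q\in\mathcal P$ with $\|q-p\|_w\le x$. Then $\Lambda\le4$, and $\Lambda(x)\to0$ as $x\to0$.*

*Proof.* The bound follows from Lemma 1(i). Suppose $\|q_j-p_j\|_w\to0$. The differences are uniformly Lipschitz on each sheet, so they tend to zero uniformly there. By dominated convergence, the differences of the history densities, the intensities, the partial likelihoods, and finally the functions (5) tend to zero pointwise.

Let $f_j$ be either $D_{Q_j}-D_{P_j}$ or $w^k(q_j-p_j)$. Then $\|f_j\|_{2,b}<2$, so sheets with $k>k_0$ contribute at most $2^{-k_0}$ to $\|f_j\|_{1,2b}$. Fix one of the finitely many other sheets. By Arzelà–Ascoli, every subsequence of the extensions has a further subsequence that converges uniformly, together with all $\partial^\gamma$, $\gamma\in\{0,1\}^k$. The limit vanishes on the sheet. Subtracting it gives extensions of $f_j$ whose derivatives tend to zero. Hence $\|f_j\|_{1,2b}\to0$. ∎

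In particular, $|\sigma^2(Q)-\sigma^2(P)|\le C\Lambda(\|q-p\|_w)$.

## S4 Lower bounds (Theorem 1 and Proposition 2)

A4 implies that $W\ne0$ with positive probability. Since $\Pi_YD_{P_0}=W(Y-\mu)$, we have $\sigma^2(P_0)>0$.

**Step 1: the perturbation.** Choose disjoint open intervals $F_j\ni v_j$. Let $\mathcal E$ be the set of paths in A4 with $u_j,t_j\in F_j$ for all $j$. We identify it with $\prod_jF_j^2$, on which $\nu$ is Lebesgue measure. Take smooth functions $0\le\chi_j\le1$, compactly supported in $F_j$ and equal to 1 near $v_j$. With $\epsilon=n^{-1/\{4(2s+1)r\}}$, define $g=\prod_jg_j$ on $\mathcal E$ and $g=0$ elsewhere, where
$$g_j=\chi_j(u_j)\chi_j(t_j)\frac{t_j-u_j}{(t_j-u_j)^2+\epsilon^2}.$$
The derivatives of $g$ of order at most $s$ in each variable are $O(n^{1/4})$, and $\int|g|\,d\nu\le C(\log n)^r$.

Let $\tau_n=\int Wg\,d\nu$, with $W$ computed at $P_0$. Each $g_j$ is antisymmetric. Hence $\tau_n$ is the integral, over $\{u_j<t_j\text{ for all }j\}$, of $g$ times the alternating sum of $W$ over the $2^r$ exchanges of $u_j$ with $t_j$. On this set $g\ge0$. By A4 and continuity on each sheet, the alternating sum has constant sign and is bounded away from zero once the $F_j$ are short. Therefore, for large $n$,
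$$c(\log n)^r\le|\tau_n|\le C(\log n)^r.\tag{S2}$$

**Step 2: information in one record.** Fix a deterministic protocol with at most $K$ intermediate visits. It partitions the paths into cells $\Gamma$, on each of which the visit times and observed states are constant. We claim that
$$\sum_\Gamma\Big|\int_\Gamma g\,d\nu\Big|\le C\{\log(K+2)\}^r,\qquad\sum_\Gamma\frac{(\int_\Gamma g\,d\nu)^2}{\nu(\Gamma\cap\mathcal E)}\le CK^r,\tag{S3}$$
where null cells are omitted.

Give $\mathcal E$ the uniform distribution, and define reports $R_1,\dots,R_r$ recursively. Suppose $R_1,\dots,R_{j-1}$ determine the record before $F_j$. Run the protocol through $F_j$ as if the state stayed at $(l_{j-1},a,m_{j-1})$. Its visits cut $F_j$ into at most $K+1$ intervals. Let $R_j$ report the interval $I$ that contains $\min(u_j,t_j)$. If both times lie in $I$, it reports only that fact in addition. Otherwise it reports which time came first and the exact value of the later one.

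The actual visits agree with the hypothetical ones up to $\sup I$. From then until the next window, $R_j$ determines the state. So the recursion continues, and the whole record is a function of $R=(R_1,\dots,R_r)$.

The report $R_j$ depends only on $(u_j,t_j)$ and the earlier reports. Hence the pairs are independent given $R$, and $E(g\mid R)=\prod_j\bar g_j$, where $\bar g_j$ is the average of $g_j$ over the set described by $R_j$. If both times lie in $I$, then $\bar g_j=0$ by antisymmetry. If the later time is $\sup I+x$, then
$$|\bar g_j|\le|I|^{-1}\log(1+|I|/x).$$
For each $I$ and each order, $x$ has density at most $|I|/|F_j|^2$. It follows that
$$E(\bar g_j^2\mid R_1,\dots,R_{j-1})\le C\sum_I\frac1{|I|}\int_0^\infty\log^2\Big(1+\frac{|I|}x\Big)dx=C\sum_I\int_0^\infty\log^2\Big(1+\frac1x\Big)dx\le CK.$$
Similarly, using concavity in the last step,
$$E(|\bar g_j|\mid R_1,\dots,R_{j-1})\le C\sum_I\int_0^1\log\Big(1+\frac{|I|}x\Big)dx\le C\sum_I|I|\Big\{1+\log\Big(1+\frac1{|I|}\Big)\Big\}\le C\log(K+2).$$
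Iterating over $j$ bounds the first two absolute moments of $E(g\mid R)$. Jensen's inequality transfers these bounds to $E(g\mid\text{record})$, which proves (S3).

By A2, $P(\Gamma,y)\ge c\,\nu(\Gamma\cap\mathcal E)$. So there is $C_0$ such that, for all $P\in\mathcal P$ and all protocols,
$$\sum_{\Gamma,y}\frac{(\int_\Gamma g\,d\nu)^2}{P(\Gamma,y)}\le C_0K^r.\tag{S4}$$

**Step 3: the submodel.** Define $\tilde P_\eta$ by three changes to $P_0$. Multiply the initial probabilities by $1+\eta f_0$, where $f_0$ has mean zero. Multiply each $\alpha_\xi$ by $1+\eta f_\xi$. Add $\eta\mu(1-\mu)f_Y$ to $\mu$. Here $f_\xi$ and $f_Y$ are polynomials in the time arguments on finitely many sheets, and zero elsewhere. The score at zero is
$$H=f_0+\sum_\xi\int f_\xi\,(dN_\xi-\alpha_\xi dt)+f_Y(Y-\mu).$$
These scores are bounded. By Section S1 and polynomial approximation, they are dense among the mean-zero functions in $L_2(P_0)$.

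Each partial likelihood is multiplied by one of finitely many functions of boundedly many times. These functions and their reciprocals tend to 1 as $\eta\to0$, together with the derivatives in A3. Since $P_0$ is interior, so is $\tilde P_\eta$ for small $\eta$, with a common constant below $B$. The map $\eta\mapsto\psi(\tilde P_\eta)$ is continuously differentiable by dominated convergence. By Lemma 1(ii), its derivative at zero is $P_0(D_{P_0}H)$.

Put $\beta=\tau_n/(C_0K^r)$ and $x_n=\beta\tau_n$. For $|\eta|\le\eta_0/\sqrt n$, let
$$p_\eta=\tilde p_\eta+\beta\eta(2y-1)g .$$
The added term leaves the law of $\bar X$ unchanged and shifts $\mu$ by $\beta\eta g/\tilde p^X_\eta$ on $2^r$ sheets. The derivatives of this shift are $O\{n^{-1/4}(\log n)^r\}$, so $P_\eta\in\mathcal P$ for large $n$. Also $\int|p_\eta-p_0|\,d\nu=O\{n^{-1/2}(\log n)^{2r}\}$, so $P_\eta\in\mathcal P_n$.

Since $\psi$ is linear in $\mu$, we have $\psi(P_\eta)=\psi(\tilde P_\eta)+\beta\eta\int W_\eta g\,d\nu$, where $W_\eta$ is the weight under $\tilde P_\eta$. Its derivative in $\eta$ is bounded on $\mathcal E$. Hence, uniformly in $\eta$,
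$$\frac d{d\eta}\psi(P_\eta)=P_0(D_{P_0}H)+x_n+o(1).\tag{S5}$$

**Step 4: information in the study.** Fix any design, and condition on its seed. At each stage, the event of having seen a given set of observations is a product over subjects. The subjects therefore remain conditionally independent. The conditional mean of subject $i$'s complete-data score is a martingale that moves only when subject $i$ is visited. These martingales are orthogonal, and the score of the study is the sum of their terminal values. The Fisher information is thus the sum of the second moments of those values.

Now condition also on the complete data of all subjects other than $i$. The visits of subject $i$ then follow a deterministic protocol, which cannot use $Y_i$ because $Y_i$ is seen last. So the information is at most $n$ times the supremum over protocols of
$$\sum_{\Gamma,y}\frac{\{\partial_\eta\tilde P_\eta(\Gamma,y)+\beta(2y-1)\int_\Gamma g\,d\nu\}^2}{P_\eta(\Gamma,y)}.$$
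Expand the square. The first term is at most $P_0H^2+o(1)$, by Cauchy–Schwarz. The last is at most $\beta^2C_0K^r=x_n$, by (S4). Since $|\partial_\eta\tilde p_\eta|\le C_Hp_\eta$ for a constant depending on $H$, (S3) bounds the cross term by $C_H|\beta|\{\log(K+2)\}^r$.

If $K\le(\log n)^3$, this cross term equals $C_Hx_n\{\log(K+2)\}^r/|\tau_n|=o(x_n)$. If $K>(\log n)^3$, it is $o(1)$, because $|\beta|\le C(\log n)^r/K^r$. In both cases it is $o(1+x_n)$.

**Step 5: conclusion.** Take $H$ close to $D_{P_0}$. The van Trees inequality and (S5) give
$$n\mathcal R(n,K_n;\mathcal P_n)\ge\frac{\{P_0(D_{P_0}H)+x_n+o(1)\}^2}{P_0H^2+x_n+o(1+x_n)+10/\eta_0^2}.$$
Divide by $\sigma^2(P_0)+x_n$ and take the lower limit in $n$. Then let $H\to D_{P_0}$ and $\eta_0\to\infty$. Because $\sigma^2(P_0)>0$, the bound tends to 1 whatever the sequence $x_n\ge0$. The sequence $x_n$ does not depend on $H$, and (S2) gives $x_n\ge c\{(\log n)^2/K_n\}^r$. This proves Theorem 1. ∎

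**Proof of Proposition 2.** Take $r=1$, and let $I$ range over the intervals of Step 2. Let $\phi$ be smooth and antisymmetric, with compact support in $(0,1)^2$. Let it be non-negative and not identically zero on $\{u<t\}$. Replace $g$ by
$$g(u,t)=\sum_I|I|^{2s}\phi\Big(\frac{u-\inf I}{|I|},\frac{t-\inf I}{|I|}\Big).$$
Its derivatives of order at most $s$ in each variable are bounded, uniformly over protocols. So $p_1=p_0+c(2y-1)g$ lies in $\mathcal P$ for a small constant $c$. On each square $I^2$ the record is constant and $g$ integrates to zero. Hence the observations have the same law under $P_0$ and $P_1$. Arguing as in Step 1 and using convexity,
$$|\psi(P_1)-\psi(P_0)|\ge c\sum_I|I|^{2s+2}\ge c(K+1)^{-(2s+1)}.\qquad∎$$

## S5 Surrogate averages (Lemma 2)

**Step 1: identity (6).** Let $\bar X$ pass through $x_0,\dots,x_k$, with transition times $T_1,\dots,T_k$. Let $\mathsf R_{t,z}$ reset a path to $z$ on $[t,1]$, and extend it linearly to formal sums of paths. Starting from the constant path $x_0$, apply in time order the operators
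$$\mathrm{Id}+\sum_z\big[1\{X(T_i)=z\}-1\{X(T_i-)=z\}\big]\mathsf R_{T_i,z}=\mathrm{Id}+\mathsf R_{T_i,x_i}-\mathsf R_{T_i,x_{i-1}}.$$
By induction, the $i$th operator acts on a single path that already equals $x_{i-1}$ on $[T_i,1]$. Its first and last terms therefore cancel, and the final result is $\bar X$. Expanding the product and applying $f$ gives (6).

**Step 2: observability.** The intervals $I(t_{2j-1},t_{2j})$ and $I(t_{2j},t_{2j+1})$ both contain $t_{2j}$, so they are nested. They are distinct, because $t_{2j}$ is in the right half of the first and the left half of the second. Hence the indicator of $\{t_{2j-1}<t_{2j}<t_{2j+1},\ I_j(t)=I\}$ equals
$$1\{t_{2j-1}\in I^-,\,t_{2j}\in I^+,\,t_{2j+1}>\sup I\}+1\{t_{2j-1}\le\inf I,\,t_{2j}\in I^-,\,t_{2j+1}\in I^+\}.$$
If $2j=r$, the corresponding indicator is $1\{t_{r-1}\in I^-,t_r\in I^+\}$.

Multiply over $j$, and note that only drawn intervals contribute to (8). It follows that $\hat\omega_r$ is a linear combination of indicators of boxes whose sides are left-open, right-closed intervals with visit times as endpoints. The same holds for $\hat f_z$, and hence for the product. The integral of each box is a product of observed increments.

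**Step 3: moments of $\hat\omega_r$.** Let $r\le2\rho+1$. Call an ordered $t$ *resolved* if $|I_j(t)|>2^{-J}$ for all $j$. An unresolved $t$ has a gap $t_{i+1}-t_i<2^{-J}$, so such $t$ have volume at most $C^r/(n\,r'!)$.

Fix a resolved $t$. The midpoint of $I_j(t)$ lies in $[t_{2j-1},t_{2j+1})$, or in $[t_{r-1},t_r)$ if $2j=r$. So the $I_j(t)$ are distinct. Write $\pi_j=\pi(I_j(t))$. The factorial moments of the multinomial distribution give $E\hat\omega_r(t)=1$ and
$$E\hat\omega_r(t)^2=\sum_{S\subseteq\{1,\dots,r'\}}\frac{(\rho)_{2r'-|S|}}{(\rho)_{r'}^2}\prod_{j\in S}\frac1{\pi_j}\le\prod_{j=1}^{r'}\Big(1+\frac e{\rho\pi_j}\Big).$$
Here we used $(\rho)_{2r'-i}\le(\rho)_{r'}^2/(\rho)_i$ and $(\rho)_i\ge(\rho/e)^i$ for $i\le r'\le\rho$.

Let $\zeta(x)=1/\max(x,2^{-J})$, so that $\int_0^1\zeta\le2J$. Then
$$1/|I_j(t)|\le\zeta(t_{2j}-t_{2j-1})+\zeta(t_{2j+1}-t_{2j}),$$
with the last term omitted if $2j=r$. Different $j$ involve different gaps. Take $t_1$ and the gaps as coordinates. A product of $\zeta$ over $i$ distinct gaps then has integral at most $(2J)^i/(r-i)!$. Since $r-i\ge r'$ for $i\le r'$,
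$$\int_{\text{resolved}}\{E\hat\omega_r(t)^2-1\}\,dt\le\frac{(1+4eJ^2/\rho)^{r'}-1}{r'!}\le\frac{(1+C\delta)^{r'}-1}{r'!}.\tag{S6}$$

**Step 4: elementary integrands.** Call $\phi(t)=\prod_i\phi_i(t_i)$ *elementary* if each $\phi_i(t)$ is $1$, $t$, or $(t-u)_+$ for some $u\in[0,1]$. For such $\phi$, (7) holds and its integrand lies in $[0,1]$. So $\hat\phi(t)\in[0,1]$ is unbiased for $\phi(t)$, has variance at most $r/\rho$, and is independent of $\hat\omega_r$. Fix $x_0$, $y$ and $z$, and put
$$U_r=1\{X(0)=x_0,Y=y\}\int_{t_1<\dots<t_r}\{\hat\phi(t)\hat\omega_r(t)-\phi(t)\}\prod_id1\{X(t_i)=z_i\}.$$
For $r>2\rho+1$, define $U_r$ in the same way with $\hat\phi\hat\omega_r=0$.

Suppose $r\le2\rho+1$. At a resolved $t$, the integrand has mean zero and second moment at most $r/\rho+E\hat\omega_r(t)^2-1$. At an unresolved $t$, it is bounded by 1. The integral is a sum over at most $2^k$ sets of transition times, with coefficients in $\{-1,0,1\}$. The schedule is independent of $O$, and $1/\rho\le C\delta$. Hence Cauchy–Schwarz, (S1) and (S6) give
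$$EU_r^2\le\frac{C^{r+1}}{r'!}\Big\{(1+C\delta)^{r'}-1+\delta+\frac1n\Big\},\qquad|EU_r|\le\frac{C^{r+1}}{n\,r'!}.$$
Therefore $nE(P_nU_r)^2$ satisfies the first of these bounds, with a larger $C$. If $r>2\rho+1$, (S1) gives $E(P_nU_r)^2\le C^{r+1}/r!$. If $r>2d+1$, then $U_r=0$.

**Step 5: uniformity in $f$.** Apply the formula $\phi(t)=\phi(0)+t\phi'(0)+\int_0^1(t-u)_+\phi''(u)\,du$ in each coordinate. This writes $f_z$ as an integral of elementary functions against a fixed measure of mass $3^r$, with coefficients bounded by $b^{r+1}$. The map $\phi\mapsto\hat\phi$ commutes with this integral.

Define $Z_n'$ by integrating $b^{r+1}|P_nU_r|$ against that measure and summing over $r,x_0,y,z$. By (6), $|P_n(\mathcal Sf-f)|\le Z_n'$ for every $f$ in the lemma. The inequalities of Minkowski and Cauchy–Schwarz give
$$nE(Z_n')^2\le\sum_rC^{r+1}\sup nE(P_nU_r)^2,$$
where the supremum is over $x_0,y,z$ and elementary $\phi$.

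If $d<\infty$, then $\rho\ge d$. Only $r\le2d+1$ contributes, so $r'\le d$, and the sum is at most $C\{(1+\delta)^d-1+1/n\}$.

If $d=\infty$, the terms with $r\le2\rho+1$ sum to at most $C(e^{C\delta}-1+1/n)$. The others sum to at most $n\sum_{r>2\rho+1}C^{r+1}/r!\le Cne^{-20\rho}$. This is at most $C/n$, because $\rho\ge K/10\ge(\log n)/10$. ∎

## S6 Risk and weak convergence (Theorems 2 and 3)

We first bound the complete-data empirical process. Applying (7) on each sheet writes $f$ as an integral of indicators of events within that sheet. An event $\mathcal A$ in a sheet with $k$ transitions satisfies
$$E\{(P_n-P)1_{\mathcal A}\}^4\le4P(\mathcal A)/n^2\le C^{k+1}/(n^2k!).$$
Summing over sheets as in Step 5 above gives a random variable $Z_n$ such that
$$|(P_n-P)f|\le Z_n\|f\|_{1,2b}\ \text{ for all }f,\qquad(EZ_n^4)^{1/4}\le\frac1{\sqrt n}\sum_k\frac{C^{k+1}}{(k!)^{1/4}}\le\frac C{\sqrt n}.$$

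Next we bound $e_n=\|\hat q-p\|_w$. By Lemma 2, the criterion in Algorithm 2 is within $2Z_n'$ of
$$\|q_j-p\|_w^2-\|p\|_w^2-2(P_n-P)(w^kq_j).$$
Compare $\hat Q$ with members of the sequence that converge to $P$, and use Lemma S1. This gives
$$e_n^2\le2Z_n\Lambda(e_n)+4Z_n'+1/n.\tag{S7}$$

Since $PD_P=0$, we have
$$\hat\psi-\psi(P)-P_nD_P=(P_n-P)(D_{\hat Q}-D_P)+P_n(\mathcal SD_{\hat Q}-D_{\hat Q})+\{\psi(\hat Q)-\psi(P)+PD_{\hat Q}\}.$$
The three terms are bounded in absolute value by $Z_n\Lambda(e_n)$, $Z_n'$ and $Ce_n^2$. By (S7),
$$|\hat\psi-\psi(P)-P_nD_P|\le C\{Z_n\Lambda(e_n)+Z_n'+1/n\}.\tag{S8}$$
The risk bound follows from $\Lambda\le4$, $PD_P^2\le C$ and Lemma 2.

Now let $\delta\to0$. Then $nE(Z_n')^2\to0$, and (S7) gives $Ee_n^2\to0$, both uniformly over $\mathcal P$. Lemma S1 yields $E\Lambda(e_n)^4\to0$, so $nE\{Z_n\Lambda(e_n)\}^2\to0$ by Cauchy–Schwarz. By (S8), the second claim of Theorem 2 follows. The central limit theorem gives weak convergence, and the remark after Lemma S1 gives consistency of $\hat\sigma^2$. ∎

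**Proof of Theorem 3.** For (i), Theorem 1 gives both "only if" statements, and shows that $\liminf n\mathcal R\ge\sigma^2(P_0)$. If $\liminf K_n/(\log n)^2>0$, the conditions on $K$ in Theorem 2 hold for large $n$, so $n\mathcal R$ is bounded. Since densities are bounded by $C^{k+1}$, convergence in $L_1(\nu)$ implies convergence in $\|\cdot\|_w$. Hence $\sigma^2(P)\to\sigma^2(P_0)$ uniformly over $\mathcal P_n$. If $K_n/(\log n)^2\to\infty$, Theorem 2 therefore gives $\limsup n\mathcal R\le\sigma^2(P_0)$.

For (ii), the upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $r=d$ at the law of Section 5, and use $(1+\delta)^d\le2^d(1+\delta^d)$. The bound is uniform in $K$ because Theorem 1 holds, with the same constant, for every sequence $K_n$. ∎
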